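# FAST-FORWARDING THE VISCOSITY-PROXIMAL GRADIENT METHOD BY INERTIAL EXTRAPOLATION IN HILBERT SPACE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much inertial extrapolation can accelerate the viscosity-proximal gradient method with weights $c/k$, $0\le c\le1$, for convex composite minimization without any growth condition. We prove that an inertial method with parameters fixed in advance follows the non-inertial iterates, in norm and for all time, on a quadratically faster clock. For a Banach contraction, or without viscosity, $n\le N$ inertial steps produce the $N$-th non-inertial iterate with error $O(RN/n^2)$. Here $R$ is the radius of an invariant ball, and the constant depends only on the contraction constant. In infinite dimensions, and for $n$ between $\sqrt N$ and a fixed fraction of $N$, no deterministic first-order method improves this order. For a Meir–Keeler contraction and $c>0$ we obtain strong convergence on clocks arbitrarily close to quadratic, with no summability or on-line condition on the inertial term. Finally, iterations of a demimetric mapping admit no such deterministic acceleration in general.

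2020 *Mathematics Subject Classification*: primary 47J25; secondary 47H09, 65K10, 90C25, 90C60.

*Key words and phrases*: proximal gradient algorithm, inertial algorithm, viscosity approximation, Meir–Keeler contraction, demimetric mapping, oracle complexity.

## 1. Introduction

Let $H$ be a real Hilbert space, and write $F(T)$ for the fixed point set of $T\colon H\to H$. The mapping $T$ is called

1. a *$\rho$-contraction*, where $0\le\rho<1$, if it is $\rho$-Lipschitz, and *nonexpansive* if it is $1$-Lipschitz;
2. a *Meir–Keeler contraction* if to each $\epsilon>0$ there corresponds $\delta>0$ such that $\|x-y\|<\epsilon+\delta$ implies $\|Tx-Ty\|<\epsilon$;
3. *$\delta$-demimetric*, where $\delta<1$, if $F(T)\ne\emptyset$ and $2\langle x-p,x-Tx\rangle\ge(1-\delta)\|x-Tx\|^2$ for $x\in H$, $p\in F(T)$.

We study the problem
$$\text{minimize }\ g(x)+h(x),\tag{1.1}$$
where $g\colon H\to\mathbb R$ is convex with $L$-Lipschitz gradient and $h$ is proper, convex and lower semicontinuous. Its solution set $\Omega$ is assumed nonempty. For $0<\gamma\le1/L$ put
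$$S=\operatorname{prox}_{\gamma h}(I-\gamma\nabla g).$$
The proximal gradient method (PGM) iterates $S$ and converges weakly to a solution. Moudafi [10] obtained strong convergence by mixing a nonexpansive iteration with a contraction $f$, and Suzuki [18] allowed $f$ to be a Meir–Keeler contraction. We use this method in the form
$$X_{k+1}=S\Big(\frac ck f(X_k)+\Big(1-\frac ck\Big)X_k\Big),\qquad k\ge1,\quad 0\le c\le1.\tag{1.2}$$
The case $c=0$ is the PGM.

Inertial extrapolation goes back to Polyak [15] and Nesterov [13]. For (1.1) it gives the method FISTA of Beck and Teboulle [5], whose function values converge at the rate $O(1/n^2)$. Chambolle and Dossal [7] proved weak convergence of the iterates for the coefficients $(n-1)/(n+a)$, $a>2$. Strong convergence can fail [20].

Jolaoso, Abass and Mewomo [8] combined the PGM with inertia, a Meir–Keeler contraction and a demimetric mapping. They stated strong convergence under the condition
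$$\frac{\beta_n}{\alpha_n}\|x_n-x_{n-1}\|\to0,\tag{1.3}$$
where $\beta_n$ and $\alpha_n$ are the inertial and viscosity parameters. This condition involves the iterates. It lets the inertial term be treated as a negligible error, so the analysis cannot show a benefit from it.

More recently, inertial Tikhonov methods with parameters fixed in advance have been shown to converge strongly [1, 17, 21], and related bilevel methods are analysed in [6]. The rates in this literature mainly concern function values. As noted in [1], a rate for the distance to the limit requires additional information on the problem.

It is therefore natural to ask in what sense inertia accelerates *strong* convergence when no such information is available. The following example shows the difficulty and suggests a formulation.

**Example 1.1.** Take $H=\mathbb R$, $g(x)=\lambda x^2/2$, $h=0$, $\gamma=1$ and $f\equiv X_1=1$. Then $X_k\to0$, but for each $N$ we have $X_N\to1$ as $\lambda\downarrow0$. So (1.2) has no uniform rate of strong convergence.

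One can still ask for a faster way of reaching $X_N$ itself. If $g$ is any convex quadratic and $h=0$, $c=0$, polynomial approximation of powers gives $X_N$ from $n$ gradients with error at most $2e^{-n^2/(2N)}\operatorname{dist}(X_1,\Omega)$; see [16].

In this paper we solve this fast-forwarding problem for the nonlinear iteration (1.2). Let $R$ be the radius of a ball centred at a solution which contains $X_1$ and is invariant under $f$.

- Let $f$ be a $\rho$-contraction and let $a$ be an integer exceeding an absolute multiple of $1/(1-\rho)$. The inertial method with $\beta_n=\max\{0,1-(a-1)/n\}$ stays forever within $O\big(R/((1-\rho)a)\big)$ of the sequence (1.2) read at a time $s_n\sim n^2/(2a)$ (Theorem 3.4). Hence $n\le N$ steps give $X_N$ with error $O\big(RN/((1-\rho)n^2)\big)$.
- In infinite dimensions the order $R\min\{1,N/n^2\}$ cannot be improved by any deterministic first-order method, as long as $n$ is at most a fixed fraction of $N$ (Theorem 3.7). The exponential accuracy available for quadratics is thus lost.
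- For a Meir–Keeler contraction and $c>0$, the clock $s_n$ can exceed any prescribed $o(n^2)$ sequence while the tracking error tends to zero. This gives strong convergence without (1.3) (Theorem 3.5).

The closest comparisons of inertial and non-inertial methods known to us are the following. Kovachki and Stuart [9] show that momentum methods approach a rescaled gradient flow as the step size tends to zero, for smooth functions on bounded time intervals. Attouch, Boţ and Nguyen [3] derive inertial differential equations by rescaling and averaging the steepest descent. Our estimate concerns the discrete composite method at full step size, and it is uniform in time and in $g$ and $h$.

The proof rests on the fact that the inertial velocity is an approximate subgradient with a small total error. Aggregating linearizations is familiar from Nesterov's estimate sequences. Turning subgradient errors into first-order error bounds is an idea of Nochetto, Savaré and Verdi [14], who used it for the implicit Euler scheme. The lower bound uses a resisting oracle in the sense of Nemirovski and Yudin [12].

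## 2. Preliminaries

We write $B(p,R)$ for a closed ball, and put
$$\Phi=\gamma\big(g+h-\min(g+h)\big),\qquad \psi=\gamma h,\qquad A=I-f.$$
The relation $b\in\partial_{\mathcal E}\psi(x)$ means that $\psi(u)\ge\psi(x)+\langle b,u-x\rangle-\mathcal E$ for all $u$. If $f$ is nonexpansive, then $A$ is $2$-Lipschitz and
$$\|Ax-Ay\|^2\le2\langle Ax-Ay,x-y\rangle.\tag{2.1}$$

**Lemma 2.1** ([4], [5, Lemma 2.3])**.** *The mapping $S$ is nonexpansive, $F(S)=\Omega$, and*
$$\Phi(Sy)+\tfrac12\|Sy-u\|^2\le\Phi(u)+\tfrac12\|y-u\|^2\qquad(y,u\in H).$$

**Lemma 2.2** (Moreau; see [4, Chapter 18])**.** *There is a proper, convex, lower semicontinuous $\varphi$ such that*
$$\gamma g(y)=\min_z\{\varphi(z)+\tfrac12\|y-z\|^2\}\qquad(y\in H).$$
*The minimum is attained at $z=y-\gamma\nabla g(y)$, and $y-z\in\partial\varphi(z)$.*

**Lemma 2.3** ([18])**.** *A Meir–Keeler contraction $f$ on $H$ is nonexpansive. For each $\epsilon>0$ there is $\rho<1$ such that $\|f(x)-f(y)\|\le\rho\|x-y\|$ whenever $\|x-y\|\ge\epsilon$.*

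Taking $\epsilon=1$ gives $\|f(x)-p\|\le\rho\|x-p\|+1+\|f(p)-p\|$. Hence every sufficiently large ball centred at $p$ is invariant under $f$.

**Lemma 2.4** ([18], [19])**.** *Let $f$ be a Meir–Keeler contraction, and let $\alpha_k\in[0,1]$ decrease to $0$ with $\sum\alpha_k=\infty$. Then the iteration $Y_{k+1}=\alpha_kf(Y_k)+(1-\alpha_k)SY_k$ converges strongly to the unique point $\bar x=P_\Omega f(\bar x)$.*

Apply this to the Meir–Keeler contraction $f\circ S$ and the arguments of $S$ in (1.2). It follows that $X_k\to\bar x$ when $c>0$.

## 3. Main result

Choose an integer $a$ and a sequence $\{\tau_n\}$, and put
$$s_n=\tau_1+\dots+\tau_n,\qquad \alpha_n=\frac c{s_n},\qquad \beta_n=\frac{\tau_{n+1}-1}{\tau_n}.$$
Starting from $x_0=x_1=X_1$, generate
$$\begin{cases}y_n=\alpha_nf(x_n)+(1-\alpha_n)x_n+\beta_n(x_n-x_{n-1}),\\ x_{n+1}=\operatorname{prox}_{\gamma h}\big(y_n-\gamma\nabla g(y_n)\big),\qquad n\ge1.\end{cases}\tag{3.1}$$
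We assume the following conditions.

- **(C1)** $0<\gamma\le1/L$ and $0\le c\le1$.
- **(C2)** $\tau_1=\dots=\tau_a=1$ and $0\le\tau_{n+1}-\tau_n\le1/a$.
- **(C3)** $f$ is nonexpansive, $p\in\Omega$, and $B(p,R)$ contains $x_1$ and is invariant under $f$.
- **(C4)** $0\le\rho<1$, $0\le\epsilon\le R/4$, and $\|f(x)-f(y)\|\le\rho\|x-y\|$ whenever $\|x-y\|\ge\epsilon$.

For a $\rho$-contraction we take $\epsilon=0$. For $c=0$ the mapping $f$ plays no role, and we may take $f\equiv p$, $\rho=\epsilon=0$ and $R=\operatorname{dist}(x_1,\Omega)$.

The choice $\tau_n\equiv1$ gives (1.2), and always $x_n=X_n$ for $n\le a$. Let $x(\cdot)$ and $X(\cdot)$ be the piecewise linear curves with $x(s_n)=x_n$ and $X(k)=X_k$.

Throughout, $K$ denotes an absolute constant which may change from line to line, and $u\lesssim v$ means $u\le Kv$. In the lemmas, $a$ exceeds a sufficiently large absolute constant. Since $\tau_{n+1}^2-\tau_n^2\le2\tau_{n+1}/a$, we have for $n\ge a$
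$$\tau_n^2\le\frac{2s_n}a,\qquad \frac{\tau_{n+1}}{\tau_n}\le1+\frac1{a\tau_n},\qquad \frac{s_{n+1}}{s_n}\le1+\frac4{a\tau_n}.\tag{3.2}$$
Put $d_n=x_n-x_{n-1}$ and $v_n=d_n/\tau_n$.

**Lemma 3.1.** *All $X_k$ lie in $B(p,R)$. Moreover, $\Phi(x_a)\lesssim R^2/a$ and $\|v_a\|\lesssim R/a$.*

**Proof.** The first assertion follows from (C3) by induction. In particular $\|Ax_k\|\le2R$ for $k\le a$. For $k<a$, Lemma 2.1 with $u=p$ and with $u=x_k$ gives
$$\Phi(x_{k+1})+\tfrac12\|x_{k+1}-p\|^2\le\tfrac12\|x_k-p\|^2+\frac{R^2}{2k},$$
$$\Phi(x_{k+1})+\tfrac12\|d_{k+1}\|^2\le\Phi(x_k)+\frac{2R^2}{k^2}.$$
Summing the first inequality produces $j\in[a/4,a/2]$ with $\Phi(x_j)\lesssim R^2/a$. Summing the second from $j$ gives
$$\Phi(x_a)+\sum_{j<k\le a}\|d_k\|^2\lesssim R^2/a.$$
Thus $\|d_i\|\lesssim R/a$ for some $i\in(j,a]$. As $S$ and $I-\alpha_kA$ are nonexpansive, $\|d_{k+1}\|\le\|d_k\|+2R(\alpha_{k-1}-\alpha_k)$ for $i\le k<a$. Hence $\|v_a\|=\|d_a\|\lesssim R/a$. □

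We now split each step into its parts. For $n\ge a$ put
$$z_n=y_{n-1}-\gamma\nabla g(y_{n-1}),\quad b_n=y_{n-1}-z_n,\quad r_n=z_n-x_n,\quad q_n=\alpha_{n-1}Ax_{n-1}.$$
Then $b_n\in\partial\varphi(z_n)$ and $r_n\in\partial\psi(x_n)$. For a sequence $\{u_n\}$ of vectors or functions define the running mean
$$\bar u_a=u_a,\qquad \bar u_{n+1}=\Big(1-\frac1{\tau_{n+1}}\Big)\bar u_n+\frac{u_{n+1}}{\tau_{n+1}}.$$
By (3.1), $d_{n+1}=\beta_nd_n-(b_{n+1}+r_{n+1}+q_{n+1})$. Since $\beta_{a-1}=0$, it follows that
$$v_n=-(\bar b_n+\bar r_n+\bar q_n),\qquad n\ge a.\tag{3.3}$$

Introduce the nonnegative convex functions
$$D_n^\varphi(z)=\varphi(z)-\varphi(z_n)-\langle b_n,z-z_n\rangle,\qquad D_n^\psi(x)=\psi(x)-\psi(x_n)-\langle r_n,x-x_n\rangle,$$
$$G_n(z,x)=D_n^\varphi(z)+D_n^\psi(x)+\tfrac12\|z-x-r_n\|^2.$$
We also need the quantities
$$e_n=\bar G_n(z_n,x_n),\qquad e_n^+=\bar G_n(z_{n+1},x_{n+1}),\qquad e_n^-=G_{n+1}(z_n,x_n),$$
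$$w_n=\tau_{n+1}(v_{n+1}-v_n),\qquad \eta_n=r_{n+1}-r_n,\qquad \xi_n=q_{n+1}-\bar q_n,$$
$$\mathcal E_n=e_n+e_n^++e_n^-+\|w_n\|^2.$$
The definitions give
$$e_a=0,\qquad e_{n+1}=(1-1/\tau_{n+1})e_n^+,\qquad e_n^-\ge\tfrac12\|\eta_n\|^2.$$
By Jensen's inequality, $\bar G_n(z,x)\ge\frac12\|z-x-\bar r_n\|^2$. Therefore
$$\|\eta_n\|^2\le4(e_n+e_n^+).\tag{3.4}$$

**Lemma 3.2.** (i) *For $n\ge a$, with $\tau=\tau_{n+1}$,*
$$\begin{aligned}e_{n+1}-e_n+\frac{e_n^+}\tau&+\Big(e_n^--\tfrac12\|\eta_n\|^2\Big)+\tfrac12\|w_n+\eta_n\|^2\\&=\frac{\tau^2}2\big(\|v_n\|^2-\|v_{n+1}\|^2\big)-\langle\xi_n,\tau v_{n+1}+\eta_n\rangle.\end{aligned}\tag{3.5}$$

(ii) *Let $n>a$, $s\in[s_{n-1},s_n]$ and $\mathcal E=4(\mathcal E_{n-1}+\mathcal E_n)$. There is $z\in H$ such that*
$$\bar b_n\in\partial_{\mathcal E}\varphi(z),\qquad \bar r_n\in\partial_{\mathcal E}\psi(x(s)),\qquad \|z-x(s)+\bar b_n+\bar q_n\|^2\le\mathcal E.\tag{3.6}$$

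**Proof.** (i) Expanding the square shows that
$$G_n(z,x)=\varphi(z)+\psi(x)+\tfrac12\|z-x\|^2-\langle b_n+r_n,z\rangle+\text{const}.$$
Hence $\bar G_n-G_{n+1}$ is an affine function of $z$ alone. By (3.3) its slope is
$$b_{n+1}+r_{n+1}-\bar b_n-\bar r_n=-w_n-\xi_n.$$
Its values at $(z_{n+1},x_{n+1})$ and $(z_n,x_n)$ are $e_n^+$ and $e_n-e_n^-$. As $z_{n+1}-z_n=\tau v_{n+1}+\eta_n$, we obtain
$$e_n^+-e_n+e_n^-=-\langle w_n+\xi_n,\tau v_{n+1}+\eta_n\rangle.$$
Now substitute $e_n^+=e_{n+1}+e_n^+/\tau$ and
$$-\langle w_n,\tau v_{n+1}\rangle=\frac{\tau^2}2\big(\|v_n\|^2-\|v_{n+1}\|^2\big)-\tfrac12\|w_n\|^2.$$

(ii) Let $z(\cdot)$ be piecewise linear with $z(s_k)=z_k$. We have $\bar G_n(z_{n-1},x_{n-1})\le e_{n-1}+e_{n-1}^-$. By convexity,
$$\bar G_n(z(t),x(t))\le e_{n-1}+e_{n-1}^-+e_n+e_n^+\qquad(s_{n-1}\le t\le s_{n+1}).$$
Take $z=z(s+1)$, noting that $s+1\le s_{n+1}$. The functions $\bar D_n^\varphi$ and $\bar D_n^\psi$ are nonnegative, and they differ from $\varphi$ and $\psi$ by affine functions with slopes $-\bar b_n$ and $-\bar r_n$. The displayed bound at $t=s+1$ and at $t=s$ therefore gives the two inclusions.

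Finally, by (3.3),
$$z-x(s)+\bar b_n+\bar q_n=\big[z(s+1)-x(s+1)-\bar r_n\big]+\big[x(s+1)-x(s)-v_n\big].$$
The first bracket has squared norm at most $2\bar G_n(z(s+1),x(s+1))$. The second has norm at most $\|v_{n+1}-v_n\|\le\|w_n\|$. This proves the last inequality in (3.6). □

The next lemma sums the errors. Put $\kappa=c(1-\rho)$ and
$$\pi_n=s_n^\kappa,\qquad \delta_n=\frac{\tau_n^2}{s_n}+\tau_{n+1}-\tau_n\le\frac3a,\qquad \nu_n=\pi_n\tau_n\Big(s_n\|v_n\|^2+\frac{cR^2}{s_n}\Big).$$
For $N\ge a$ put
$$\mathcal Z_N=\frac{R^2\pi_N}{1-\rho},\qquad \mathcal V_N=\sum_{n=a}^{N+1}\nu_n,\qquad \mathcal U_N=\frac{\pi_aR^2}{a^2}+\sum_{n=a}^{N+1}\delta_n^2\nu_n.$$
On $(s_{n-1},s_n)$ define
$$\mathcal E(s)=4(\mathcal E_{n-1}+\mathcal E_n),\qquad \zeta(s)=\bar q_n-\frac csAx(s).$$

**Lemma 3.3.** *Suppose that $N\ge a$ and $x_1,\dots,x_N\in B(p,2R)$. Then $\mathcal V_N\lesssim\mathcal Z_N$, $\ \mathcal U_N\lesssim\mathcal Z_N/a^2$, and*
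$$\int_a^{s_N}s^\kappa\mathcal E(s)\,ds\lesssim\mathcal U_N,\qquad \int_a^{s_N}s^{1+\kappa}\|\zeta(s)\|^2ds\lesssim c\,\mathcal U_N.$$

**Proof.** We omit the index $N$, and sums run over $a\le n\le N$ unless stated otherwise. By (3.2), consecutive values of $\tau_n$, $s_n$ and $\pi_n$ have ratio $1+O(1/(a\tau_n))$. Comparison with the integral of $t^{\kappa-1}$ gives
$$cR^2\sum_{n=a}^{N+1}\frac{\pi_n\tau_n}{s_n}\lesssim\mathcal Z.\tag{3.7}$$
On $B(p,2R)$ we have $\|Ax\|\le4R$, so $\|q_{n+1}\|\le4cR/s_n$. Since $s_n/s_{n+1}\ge1-1/(2\tau_{n+1})$, induction gives $\|\bar q_n\|\le8cR/s_n$.

*Step 1: the viscosity term.* For $s\in[s_{n-1},s_n]$,
$$\Big\|q_{n+1}-\frac csAx(s)\Big\|\lesssim\theta_n:=\frac{c\tau_n}{s_n}\Big(\|v_n\|+\frac R{s_n}\Big).$$
In particular $\|q_{n+1}-q_n\|\lesssim\theta_n$, and $\|\zeta(s)\|\lesssim\theta_n+\|\xi_n\|$ on this interval. With $\xi_{a-1}=0$ we have $\xi_n=(1-1/\tau_n)\xi_{n-1}+q_{n+1}-q_n$. By convexity,
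$$\|\xi_n\|^2\le(1-1/\tau_n)\|\xi_{n-1}\|^2+K\tau_n\theta_n^2.$$
Multiply by $\Lambda_n=\pi_ns_n\tau_n^2$ and sum. For large $a$ we have $\Lambda_n-\Lambda_{n+1}(1-1/\tau_{n+1})\ge\Lambda_n/(2\tau_n)$. Hence
$$\mathcal Y:=\sum\pi_ns_n\tau_n\|\xi_n\|^2\lesssim\sum\pi_ns_n\tau_n^3\theta_n^2\lesssim c\,\mathcal U.\tag{3.8}$$
This proves the estimate for $\zeta$.

*Step 2: the subgradient errors.* Put $\mathcal Q=\sum\pi_n\tau_n\mathcal E_n$. Multiply (3.5) by $\pi_n\tau_{n+1}^2$ and sum.

On the left, summation by parts and $e_a=0$ show that the terms $e_{n+1}-e_n$ contribute at least $-K\mathcal Q/a$. The remaining terms on the left are nonnegative. Their sum is at least $\mathcal Q/K$, by (3.4) and the inequalities
$$e_{n+1}\le e_n^+,\qquad \|w_n\|^2\le2\|w_n+\eta_n\|^2+2\|\eta_n\|^2.$$

On the right, for $n>a$,
$$\pi_n\tau_{n+1}^4-\pi_{n-1}\tau_n^4\lesssim\pi_n\tau_n^3\delta_n\le\pi_n\tau_ns_n\delta_n^2.$$
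Summation by parts and Lemma 3.1 therefore bound the velocity terms by $K\mathcal U$. For the terms containing $\xi_n$, Young's inequality, (3.2) and (3.4) give
$$\pi_n\tau_{n+1}^3\|\xi_n\|\|v_{n+1}\|\lesssim\pi_n\tau_ns_n\|\xi_n\|^2+\delta_{n+1}^2\nu_{n+1},$$
$$\pi_n\tau_{n+1}^2\|\xi_n\|\|\eta_n\|\lesssim\pi_n\tau_n\big(s_n\|\xi_n\|^2+\mathcal E_n/a\big).$$
Thus $\mathcal Q\lesssim\mathcal U+\mathcal Y+\mathcal Q/a$. For large $a$, (3.8) yields
$$\mathcal Q\lesssim\mathcal U\lesssim(\mathcal Z+\mathcal V)/a^2.\tag{3.9}$$
This proves the estimate for $\mathcal E(s)$. It remains to bound $\mathcal V$.

*Step 3: the function values.* Let $a<n\le N$, and take $z$ and $\mathcal E$ from (3.6) with $s=s_n$. Lemma 2.2 gives
$$\gamma g(p)\ge\varphi(z)+\langle\bar b_n,p-z\rangle-\tfrac12\|\bar b_n\|^2-\mathcal E,\qquad \gamma g(x_n)\le\varphi(z)+\tfrac12\|x_n-z\|^2.$$
Combining these with the inclusion for $\bar r_n$, we get
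$$\begin{aligned}\Phi(x_n)&\le\langle\bar b_n+\bar r_n,x_n-p\rangle+2\mathcal E+\tfrac12\|z-x_n+\bar b_n\|^2\\&\le-\langle v_n,x_n-p\rangle+3\mathcal E+KcR^2/s_n.\end{aligned}$$
Also $-2\tau_n\langle v_n,x_n-p\rangle\le\|x_{n-1}-p\|^2-\|x_n-p\|^2$. Multiply by $\pi_n\tau_n$, sum by parts and use (3.7). This gives
$$\mathcal P:=\sum_{n=a+1}^N\pi_n\tau_n\Phi(x_n)\lesssim\mathcal Z+\mathcal Q.\tag{3.10}$$

*Step 4: the velocities.* Put $W_n=\Phi(x_n)+\frac12\|d_n\|^2$ and $\tau=\tau_{n+1}$. Lemma 2.1 with $u=x_n$, followed by convexity of the squared norm, gives
$$W_{n+1}\le\Phi(x_n)+\tfrac12\|(\tau-1)v_n-q_{n+1}\|^2\le\Phi(x_n)+\frac{\tau(\tau-1)}2\|v_n\|^2+\frac\tau2\|q_{n+1}\|^2.$$
Since $\tau_n^2-\tau(\tau-1)\ge\tau_n/2$, it follows that
$$W_{n+1}+\frac{\tau_n}4\|v_n\|^2\le W_n+\frac\tau2\|q_{n+1}\|^2.$$
Multiply by $\pi_ns_n$ and sum, using $\pi_ns_n-\pi_{n-1}s_{n-1}\le2\pi_n\tau_n$. The terminal term $\pi_Ns_NW_{N+1}$ controls the velocity term of index $N+1$ in $\mathcal V$. By Lemma 3.1, (3.2) and (3.7),
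$$\mathcal V\lesssim\mathcal Z+\sum_{n=a+1}^N\pi_n\tau_nW_n\lesssim\mathcal Z+\mathcal P+\mathcal V/a.$$
Together with (3.9) and (3.10), this gives $\mathcal V\lesssim\mathcal Z+\mathcal V/a$. Hence $\mathcal V\lesssim\mathcal Z$ for large $a$, and $\mathcal U\lesssim\mathcal Z/a^2$ by (3.9). □

**Theorem 3.4.** *There are absolute constants $K_0,K_1\ge1$ with the following property. Assume* (C1)–(C4) *and $a\ge K_0/(1-\rho)$. Then the sequence generated by* (3.1) *lies in $B(p,2R)$, and*
$$\sup_{s\ge1}\|x(s)-X(s)\|\le2\epsilon+\frac{K_1R}{(1-\rho)a}.\tag{3.11}$$

**Proof.** The two curves coincide for $s\le a$. Suppose first that $x_1,\dots,x_N\in B(p,2R)$, where $N\ge a$.

The lemmas also apply to the clock $\tau_n\equiv1$, whose iterates lie in $B(p,R)$. We mark its quantities with a tilde. At a time $s\in(a,s_N)$ which is not a node of either curve, let $\Delta x,\Delta z,\Delta b,\Delta r,\Delta q$ be the differences between the two sets of vectors in (3.6). Put $\Delta\zeta=\zeta(s)-\tilde\zeta(s)$ and $\mathcal E^*=\mathcal E(s)+\tilde{\mathcal E}(s)$.

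Adding the approximate subgradient inequalities gives
$$\langle\Delta b,\Delta z\rangle\ge-\mathcal E^*,\qquad \langle\Delta r,\Delta x\rangle\ge-\mathcal E^*.$$
Moreover $\Delta z=\Delta x-\Delta b-\Delta q+u$, where $\|u\|^2\le2\mathcal E^*$. Therefore
$$\langle\Delta b,\Delta x\rangle\ge-\mathcal E^*+\|\Delta b\|^2+\langle\Delta b,\Delta q-u\rangle\ge-2\mathcal E^*-\tfrac12\|\Delta q\|^2.$$
By (3.3),
$$\frac12\frac d{ds}\|\Delta x\|^2\le3\mathcal E^*+\tfrac12\|\Delta q\|^2-\langle\Delta q,\Delta x\rangle.$$

Write $\Delta q=\alpha\Delta A+\Delta\zeta$, where $\alpha=c/s\le1/8$ and $\Delta A=Ax(s)-AX(s)$. By (2.1), the last two terms are at most
$$-(\alpha-2\alpha^2)\langle\Delta A,\Delta x\rangle+\|\Delta\zeta\|^2+\|\Delta\zeta\|\|\Delta x\|.$$
The number $\langle\Delta A,\Delta x\rangle$ is nonnegative, and by (C4) it is at least $(1-\rho)(\|\Delta x\|^2-\epsilon^2)$. Young's inequality now gives
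$$\frac d{ds}\|\Delta x\|^2+\frac\kappa s\|\Delta x\|^2\le\frac{3\kappa}{2s}\epsilon^2+6\mathcal E^*+\frac{4s}\kappa\|\Delta\zeta\|^2.$$
If $c=0$, then $\Delta\zeta=0$ and the last term is absent.

Multiply by $s^\kappa$ and integrate from $a$ to $\sigma\le s_N$. Let $N'$ be the least index with $s_{N'}\ge\sigma$. Lemma 3.3 yields
$$\|x(\sigma)-X(\sigma)\|^2\le\frac32\epsilon^2+\frac K{(1-\rho)\sigma^\kappa}\big(\mathcal U_{N'}+\tilde{\mathcal U}_{\lceil\sigma\rceil}\big).\tag{3.12}$$
Since $s_{N'}\le2\sigma$, the last term is at most $KR^2/((1-\rho)a)^2$. This proves the bound (3.11) on $[1,s_N]$, with $K_1$ independent of $N$.

Lemma 3.3 and (3.2) also give
$$\|d_{N+1}\|^2\le\frac{\tau_{N+1}}{s_{N+1}\pi_{N+1}}\mathcal V_N\lesssim\frac{R^2}{(1-\rho)a}.$$
If $K_0$ is large enough, then $\|x_N-X(s_N)\|\le3R/4$ and $\|d_{N+1}\|\le R/4$. Thus $x_{N+1}\in B(p,2R)$. Induction from $N=a$ completes the proof. □

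**Theorem 3.5.** *Let $f$ be a Meir–Keeler contraction and $0<c\le1$. Assume* (C1)–(C3)*, let $\rho$ be given by Lemma 2.3 for $\epsilon=R/4$, and let $a\ge K_0/(1-\rho)$. If $\tau_{n+1}-\tau_n\to0$, then*
$$\|x(s)-X(s)\|\to0\quad\text{as }s\to\infty,$$
*at a speed depending only on $f$, $R$, $c$, $a$ and $\{\tau_n\}$. In particular, $\{x_n\}$ converges strongly to $\bar x=P_\Omega f(\bar x)$.*

*For any positive sequence $N_n=o(n^2)$, one can choose $\{\tau_n\}$ in this way with $s_n\ge N_n$ for all large $n$.*

**Proof.** By Theorem 3.4, all iterates lie in $B(p,2R)$. Lemma 3.3 and (3.12) therefore hold for every pair $(\rho,\epsilon)$ satisfying (C4). Fix such a pair, with $\epsilon>0$ arbitrarily small.

The Stolz–Cesàro theorem gives $\tau_n^2/s_n\to0$, so $\delta_n\to0$. For $a\le m\le N$, Lemma 3.3 gives
$$\mathcal U_N\lesssim\mathcal Z_m/a^2+\mathcal Z_N\sup_{n>m}\delta_n^2.$$
As $\kappa>0$, we have $\pi_N\to\infty$, and hence $\mathcal U_N=o(\pi_N)$. The same holds for $\tilde{\mathcal U}_N$. By (3.12), $\limsup_{s\to\infty}\|x(s)-X(s)\|\le2\epsilon$. All the bounds used depend only on the stated data. Letting $\epsilon\to0$ and using Lemma 2.4 proves the convergence.

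For the last assertion take, for $n\ge a$,
$$\tau_{n+1}-\tau_n=\min\Big\{\frac1a,\ 16\sup_{k\ge n}\frac{N_k}{k^2}\Big\}.$$
These increments decrease to zero. Hence $s_n\ge\frac12(n-a)^2(\tau_{n+1}-\tau_n)\ge N_n$ for large $n$. □

We turn to the lower bound. A *deterministic first-order method with $n$ queries* evaluates $g$ and $\nabla g$ at $n$ points and then returns a point. Each query and the output may be arbitrary functions of the earlier answers. The notation in the next lemma and theorem is independent of that used in the preceding proofs.

**Lemma 3.6.** *Let $H_0$ be an infinite-dimensional Hilbert space, let $b_1,\dots,b_m\in H_0$ be orthonormal, and let $0<\theta<1$. A deterministic procedure makes $n$ queries $y\in H_0$, each time receiving $Vy$, $V^*y$ and $VV^*y$. Then there is a linear isometry $V$ of $H_0$ into itself, with $V^*b_j=0$ for all $j$, such that the span $E$ of the resulting queries satisfies*
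$$\sum_{j=1}^m\|P_E(I-\theta V)^{-1}b_j\|^2\le n.$$

**Proof.** We construct $V$ while answering the queries. Let $E_i$ be the span of the first $i$ queries, with $E_0=\{0\}$. Whenever $E_i\ne E_{i-1}$, choose a unit vector $e_i\in E_i\ominus E_{i-1}$. Let $Ve_i$ be a unit vector orthogonal to $E_i$, to all $b_j$, and to all previously chosen $Ve_k$. After the last query, map $E^\perp$ isometrically into the orthogonal complement of $E$, $VE$ and all $b_j$.

Then $V^*b_j=0$ and $V(E_{i-1}^\perp)\perp E_i$. Hence $V^*E_i\subset E_{i-1}$, and for $y\in E_i$,
$$V^*y=\sum_{k<i}\langle y,Ve_k\rangle e_k,$$
the sum running over the indices for which $e_k$ is defined. So each answer is determined at the time it is given.

Put $z=(I-\theta V^*)^{-1}e_i\in E_i$. Then $z-e_i=\theta V^*z\in E_{i-1}$, so $\|z\|^2=1+\theta^2\|V^*z\|^2$. The $b_j$ are orthogonal to the range of $V$. Therefore
$$\sum_j\langle e_i,(I-\theta V)^{-1}b_j\rangle^2=\sum_j\langle z,b_j\rangle^2\le\|z\|^2-\|V^*z\|^2\le1.$$
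Summing over $i$ finishes the proof. □

**Theorem 3.7.** *There is an absolute constant $k_0>0$ with the following property. Let $H$ be infinite-dimensional, $0\le c\le1$, $R>0$, $\gamma=1/L$, $h=0$ and $f\equiv X_1$. Let $1\le n\le k_0N$. For every deterministic first-order method with $n$ queries there is a convex $C^\infty$ function $g$, with $L$-Lipschitz gradient and $\operatorname{dist}(X_1,\Omega)\le R$, for which the output $\hat x$ satisfies*
$$\|\hat x-X_N\|\ge k_0R\min\{1,N/n^2\}.$$

**Proof.** By translation and scaling, assume $X_1=0$, $L=1$ and $R=2$. Write $H=\mathbb R\times\mathbb R\times H_0$, with points $(t,\zeta,y)$. The coordinate $t$ will act as a clock which drives $y$ through $m$ different targets. The coordinate $\zeta$ will move only while $y$ is away from the span of the queries.

*Step 1: the parameters.* Fix a small absolute constant $\omega\in(0,1/10)$. The constants $K$ below do not depend on $\omega$. Put
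$$m=\Big\lceil\frac{6000\,n^2}{\omega^2N}\Big\rceil,\qquad M=\frac N{10m},\qquad \mu=\frac1{\omega^2M},\qquad \theta=1-\sqrt{8\mu},$$
$$\lambda=\frac1{20N},\qquad \Delta=\lambda M=\frac1{200m},\qquad u=\Delta\sqrt\lambda,\qquad w=\frac u{\sqrt\mu}.$$
If $k_0$ is small enough, then $M\ge100/\omega^2$. Consequently $\lambda\le\mu\le1/100$ and $0<\theta<1$. Also
$$n(1-\theta^2)\le2n\sqrt{8\mu}\le m/4.\tag{3.13}$$

Fix orthonormal vectors $b_1,\dots,b_m\in H_0$. For an isometry $V$ with $V^*b_j=0$ put
$$J=\tfrac18(I-\theta V)(I-\theta V^*),\qquad v_j=(I-\theta V)^{-1}b_j,\qquad \hat b_j=\sqrt{(1-\theta^2)/8}\;b_j.$$
Then $\mu I\le J\le\frac12I$. The vectors $V^ib_j$, $i\ge0$, are orthonormal, so $\|v_j\|^2=1/(1-\theta^2)$. From $V^*v_j=\theta v_j$ we get $Jv_j=\frac18(1-\theta^2)b_j$. Thus $J^{-1}\hat b_j$ is a multiple of $v_j$, and
$$\|J^{-1/2}\hat b_j\|=1,\qquad \|J^{-1}\hat b_j\|=\frac1{(1+\theta)\sqrt\mu}.\tag{3.14}$$

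*Step 2: two indistinguishable functions.* Fix smooth functions $\phi,\chi\colon\mathbb R\to[0,1]$. The function $\phi$ is supported in $(0,1)$ and equals $1$ on $[1/4,3/4]$. The function $\chi$ vanishes on $(-\infty,1/64]$ and equals $1$ on $[1/16,\infty)$. Define
$$g_0=\frac\lambda2(t-1)^2+\frac\lambda2\zeta^2+\frac12\langle Jy,y\rangle-\omega u^2\sum_{j=1}^m\phi\Big(\frac t\Delta-m-j+1\Big)\sin\frac{\langle y,\hat b_j\rangle}u.$$
Run the method on $g_0$, constructing $V$ by Lemma 3.6. Let $E$ be the span of the $y$-components of the queries, and put $P=I-P_E$. Call $j$ *good* if $\|Pv_j\|^2\ge\frac12\|v_j\|^2$. By Lemma 3.6 and (3.13), at least $m/2$ indices are good. Define
$$g_\pm=g_0\mp\omega^3u^2\sin\Big(\frac\zeta\Delta\Big)\,\chi\Big(\frac{\|Py\|^2}{\omega^2w^2}\Big).$$
Both functions agree with $g_0$ near every query. The method therefore returns the same point for both.

Consider the norm given by $|(t,\zeta,y)|^2=\lambda t^2+\lambda\zeta^2+\langle Jy,y\rangle$. In this norm the maps $t/\Delta$, $\zeta/\Delta$, $\langle y,\hat b_j\rangle/u$ and $Py/w$ are $(1/u)$-Lipschitz. At each point at most one term of the sum in $g_0$ is active. Hence the two non-quadratic parts of $g_\pm$ have second derivatives bounded by $K\omega$. Their first derivatives are bounded by $K\omega u$ and $K\omega^2u$, respectively.

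For small $\omega$, the Hessian of $g_\pm$ thus lies between $1/2$ and $3/2$ times that of its quadratic part. So $g_\pm$ is strongly convex with $1$-Lipschitz gradient. Its minimizer $p$ satisfies $|p-(1,0,0)|\le u$, whence $\|p\|\le1+\Delta\le2$.

It remains to separate the two values of $X_N$. By the symmetry $\zeta\mapsto-\zeta$, it suffices to treat $g_+$. Write $Y_k=(1-c/k)X_k=(t_k,\zeta_k,y_k)$. Then $Y_1=0$ and
$$Y_{k+1}=\Big(1-\frac c{k+1}\Big)\big(Y_k-\nabla g_+(Y_k)\big).$$

*Step 3: the coordinate $t$.* We have $t_{k+1}=(1-\frac c{k+1})(t_k+\ell_k)$, where $|\ell_k-\lambda(1-t_k)|\le K\omega\lambda$. For small $\omega$ and $k\le N$, induction gives
$$0\le t_k\le1.1\lambda\frac{k-c}{1+c},\qquad 0.9\lambda\le\ell_k\le1.1\lambda.$$
Consequently $0.35\lambda\le t_{k+1}-t_k\le1.1\lambda$, and $t_N>2m\Delta$.

For each $j$ there is therefore a block of at least $0.4M$ consecutive indices $k<N$ on which $\phi(t_k/\Delta-m-j+1)=1$. These blocks are disjoint, and all their indices are at least $m\Delta/(1.1\lambda)=N/11$.

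*Step 4: the coordinate $y$.* We have $y_{k+1}=(1-\frac c{k+1})(y_k-Jy_k+F_k)$, where $\|J^{-1/2}F_k\|\lesssim\omega u$. Since $J\le I$, for all $y,F\in H_0$,
$$\begin{aligned}\|y-Jy+F\|^2&\le\|y\|^2-2\langle y,Jy-F\rangle+\|J^{1/2}y-J^{-1/2}F\|^2\\&=\|y\|^2-\|J^{1/2}y\|^2+\|J^{-1/2}F\|^2.\end{aligned}\tag{3.15}$$
It follows that $\|y_k\|\lesssim\omega w$ for all $k$.

On the $j$-th block put $y^*=\omega uJ^{-1}\hat b_j$. By (3.14), $\omega w/2\le\|y^*\|\le\omega w$ and
$$|\langle y_k,\hat b_j\rangle|\le\|J^{1/2}(y_k-y^*)\|+\omega u.$$
Using $|1-\cos r|\le|r|$, we obtain
$$\|J^{-1/2}(F_k-Jy^*)\|\le\omega\|J^{1/2}(y_k-y^*)\|+K\omega^2u.$$
Apply (3.15) to $y_k-y^*$ and $F_k-Jy^*$. By convexity of the squared norm, the factor $1-c/(k+1)$ adds at most $11\|y^*\|^2/N\lesssim\omega^4u^2$. Hence
$$\|y_{k+1}-y^*\|^2\le(1-\mu/2)\|y_k-y^*\|^2+K\omega^4u^2.$$
After the first $\lceil M/10\rceil$ steps of the block, and for small $\omega$,
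$$\|y_k-y^*\|^2\le K\big(e^{-1/(20\omega^2)}+\omega^2\big)\omega^2w^2\le(\omega w/12)^2.$$

If $j$ is good, then $\|Py^*\|\ge\omega w/3$. So $\|Py_k\|\ge\omega w/4$ on at least $M/4$ steps of the block. Thus
$$\chi_k:=\chi\big(\|Py_k\|^2/(\omega w)^2\big)$$
equals $1$ for at least $mM/8=N/80$ indices $k\in[N/11,N)$.

*Step 5: the coordinate $\zeta$.* We have
$$\zeta_{k+1}=\Big(1-\frac c{k+1}\Big)\Big((1-\lambda)\zeta_k+\omega^3\lambda\Delta\,\chi_k\cos\frac{\zeta_k}\Delta\Big).$$
By induction $0\le\zeta_k\le\omega^3\Delta$, so the cosine is at least $1/2$. A contribution made at a step $k\ge N/11$ reaches $\zeta_N$ multiplied by at least $(k/N)(1-\lambda)^N\ge1/12$. Therefore
$$\zeta_N\ge\frac N{80}\cdot\frac{\omega^3\lambda\Delta}{24}\ge\frac{\omega^3}{Km}.$$
The $\zeta$-component of $X_N$ is at least this number for $g_+$, and at most its negative for $g_-$. The common output is at least this far from one of the two points. Since $m\lesssim\omega^{-2}\max\{1,n^2/N\}$, the theorem follows after decreasing $k_0$. □

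We record two consequences.

1\. For Banach contractions, the upper and lower bounds match.

**Corollary 3.8.** *Assume* (C1) *and* (C3)*, and let $f$ be a $\rho$-contraction. For $1\le n\le N$, at most $n$ steps of* (3.1) *produce a point $\hat x$ with*
$$\|\hat x-X_N\|\le\frac K{1-\rho}\,R\min\{1,N/n^2\}.$$
*If $H$ is infinite-dimensional, $\gamma=1/L$, $h=0$, $f\equiv X_1$ and $n\le k_0N$, the smallest worst-case error of a deterministic first-order method is $R\min\{1,N/n^2\}$, up to absolute factors.*

**Proof.** Put $a=\lfloor n^2/(2N)\rfloor$. If $a<K_0/(1-\rho)$, take $\hat x=X_1$, whose error is at most $2R$.

Otherwise take $\tau_k=\max\{1,k/a\}$. Then $s_n\ge n^2/(2a)\ge N$, so $\hat x=x(N)$ is a convex combination of two consecutive iterates among $x_1,\dots,x_n$. Apply Theorem 3.4 with $\epsilon=0$. The lower bound is Theorem 3.7. □

In the setting of the second assertion, for large $N$ and small $\delta$, computing $X_N$ to accuracy $\delta R$ therefore takes $\Theta(\min\{N,\sqrt{N/\delta}\})$ gradient evaluations.

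2\. The speed-up of strong convergence holds on each individual problem.

**Corollary 3.9.** *Assume* (C1) *and* (C3)*, and let $f$ be a $\rho$-contraction and $0<\delta\le1$. If $\|X_N-\bar x\|\le\delta R$, where $\bar x$ is any point of $H$, then a point within $2\delta R$ of $\bar x$ is obtained from at most $K\sqrt{N/((1-\rho)\delta)}$ steps of* (3.1)*.*

**Proof.** Use Corollary 3.8. If the required $n$ exceeds $N$, compute $X_N$ directly with $\tau_k\equiv1$. □

**Remark 3.10.** The parameters in (3.1) do not depend on the iterates, so neither (1.3) nor a summability condition has to be checked. Our results are restricted to the weights $c/k$ with $c\le1$, and the inertia starts after a fixed number of ordinary steps. The lower bound is proved only for deterministic methods. We have also omitted the auxiliary linear operator, the relaxations and the demimetric step of [8]. Example 4.3 shows that the last omission is necessary for a deterministic speed-up of this kind.

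## 4. Applications and an example

### 4.1 Application to the method of Chambolle and Dossal

Take $c=0$ and $\tau_n=\max\{1,n/a\}$. Then
$$\beta_n=\max\Big\{0,1-\frac{a-1}n\Big\},\qquad s_n=\frac{n(n+1)}{2a}+\frac{a-1}2\quad(n\ge a).$$
These are the coefficients of [7] with parameter $a-2$, started after $a-2$ ordinary steps.

**Theorem 4.1.** *Let $0<\gamma\le1/L$, $a\ge K_0$ and $R=\operatorname{dist}(x_1,\Omega)$. Let $X_\infty$ be the weak limit of the PGM started at $x_1$.*

1. *For all $n$, $\|x_n-X(s_n)\|\le K_1R/a$.*
2. *Every weak cluster point of $\{x_n\}$ lies within $K_1R/a$ of $X_\infty$.*
3. *A second run from $x_1'$, with $R'=\operatorname{dist}(x_1',\Omega)$, satisfies $\|x_n-x_n'\|\le\|x_1-x_1'\|+K_1(R+R')/a$ for all $n$.*
4. *If the PGM from $x_1$ does not converge strongly, then neither does $\{x_n\}$, for all sufficiently large $a$.*

**Proof.** Assertion 1 is Theorem 3.4. Assertion 2 follows by weak lower semicontinuity of the norm, and assertion 3 by nonexpansiveness of $S$.

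If $\{x_n\}$ converges strongly, then (3.11) and assertion 2 give $\limsup\|X_k-X_\infty\|\le2K_1R/a$. The left side does not depend on $a$, which proves assertion 4. □

Attia and Koren [2] showed that Nesterov's method can amplify a perturbation of the initial point exponentially. By assertion 3, for the present coefficients any such amplification stops at the level $O((R+R')/a)$.

### 4.2 Application to the proximal split feasibility problem

Let $B\colon H\to H_2$ be a nonzero bounded linear operator into a Hilbert space. Let $h_1$ and $h_2$ be proper, convex and lower semicontinuous on $H$ and $H_2$. The problem of Moudafi and Thakur [11] asks for a point of
$$\Lambda=\{x\in\operatorname{argmin}h_1:\ Bx\in\operatorname{argmin}h_2\}.$$

**Theorem 4.2.** *Suppose that $\Lambda\ne\emptyset$ and $0<\gamma\le\|B\|^{-2}$. Then Theorems 3.4 and 3.5 hold, under their remaining assumptions, with $\Omega=\Lambda$ and*
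$$S=\operatorname{prox}_{\gamma h_1}\big(I-\gamma B^*(I-\operatorname{prox}_{h_2})B\big).$$

**Proof.** Take $h=h_1$ and $g(x)=\min_v\{h_2(v)+\frac12\|Bx-v\|^2\}$. Then $\nabla g=B^*(I-\operatorname{prox}_{h_2})B$ is $\|B\|^2$-Lipschitz. The function $h_2$ and its Moreau envelope have the same minimizers. Since $\Lambda\ne\emptyset$, this gives $\Omega=\Lambda$. □

### 4.3 An example with a demimetric mapping

**Example 4.3.** Let $H$ be infinite-dimensional, $N\ge2$ and $0<\lambda<1$. For orthonormal vectors $e_1,\dots,e_N$ define
$$Tx=\frac R{\sqrt N}e_1+\sum_{i<N}\langle x,e_i\rangle e_{i+1}.$$
This mapping is nonexpansive, and it fixes the point $RN^{-1/2}\sum_ie_i$, which has norm $R$. Hence it is $0$-demimetric.

Replace $S$ in (1.2) by $(1-\lambda)I+\lambda T$, and take $f\equiv X_1=0$. For $k\le N$, the coordinates of $X_k$ lie in $[0,R/\sqrt N]$ and vanish from index $k$ onward. Their sum $m_k$ satisfies
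$$m_{k+1}=(1-c/k)m_k+\lambda R/\sqrt N\qquad(k<N).$$
Hence $m_N\ge\lambda R\sqrt N/2$.

Now let a deterministic method evaluate $T$ at $n\le\lambda N/4$ points. For $i\le n$, choose $e_i$ orthogonal to the first $i$ queries. Choose the remaining $e_i$ orthogonal to all queries and to the output $\hat x$. This is consistent, because the $k$-th answer involves only $e_1,\dots,e_k$.

The coordinates of $X_N$ beyond index $n$ sum to at least $\lambda R\sqrt N/4$. By the Cauchy–Schwarz inequality,
$$\|\hat x-X_N\|\ge\lambda R/4.$$
Thus, at a fixed relative accuracy below $\lambda/4$, fast-forwarding $N$ demimetric steps can require a number of evaluations proportional to $N$. By Corollary 3.8, $O(\sqrt N)$ evaluations suffice for $N$ proximal gradient steps.

## References

[1] Adly, S., Ho, V.T., Nguyen, H.N., *Accelerated inertial gradient algorithms with vanishing Tikhonov regularization*, arXiv:2601.23035.

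[2] Attia, A., Koren, T., *Algorithmic instabilities of accelerated gradient descent*, Adv. Neural Inf. Process. Syst. **34** (2021).

[3] Attouch, H., Boţ, R.I., Nguyen, D.-K., *Fast convex optimization via time scale and averaging of the steepest descent*, arXiv:2208.08260.

[4] Bauschke, H.H., Combettes, P.L., *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, Cham, 2017.

[5] Beck, A., Teboulle, M., *A fast iterative shrinkage-thresholding algorithm for linear inverse problems*, SIAM J. Imaging Sci. **2** (2009), 183–202.

[6] Boţ, R.I., Chenchene, E., Csetnek, E.R., Hulett, D.A., *Accelerating diagonal methods for bilevel optimization: unified convergence via continuous-time dynamics*, arXiv:2505.14389.

[7] Chambolle, A., Dossal, C., *On the convergence of the iterates of the "fast iterative shrinkage/thresholding algorithm"*, J. Optim. Theory Appl. **166** (2015), 968–982.

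[8] Jolaoso, L.O., Abass, H.A., Mewomo, O.T., *A viscosity-proximal gradient method with inertial extrapolation for solving certain minimization problems in Hilbert space*, Arch. Math. (Brno) **55** (2019), 167–194.

[9] Kovachki, N.B., Stuart, A.M., *Continuous time analysis of momentum methods*, J. Mach. Learn. Res. **22** (2021), no. 17.

[10] Moudafi, A., *Viscosity approximation methods for fixed-points problems*, J. Math. Anal. Appl. **241** (2000), 46–55.

[11] Moudafi, A., Thakur, B.S., *Solving proximal split feasibility problems without prior knowledge of operator norms*, Optim. Lett. **8** (2014), 2099–2110.

[12] Nemirovski, A.S., Yudin, D.B., *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, 1983.

[13] Nesterov, Y., *A method for solving the convex programming problem with convergence rate $O(1/k^2)$*, Dokl. Akad. Nauk SSSR **269** (1983), 543–547.

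[14] Nochetto, R.H., Savaré, G., Verdi, C., *A posteriori error estimates for variable time-step discretizations of nonlinear evolution equations*, Comm. Pure Appl. Math. **53** (2000), 525–589.

[15] Polyak, B.T., *Some methods of speeding up the convergence of iteration methods*, U.S.S.R. Comput. Math. Math. Phys. **4** (5) (1964), 1–17.

[16] Sachdeva, S., Vishnoi, N.K., *Faster algorithms via approximation theory*, Found. Trends Theor. Comput. Sci. **9** (2014), 125–210.

[17] Shehu, Y., *Strong hierarchical selection for inertial forward–backward at the critical Tikhonov exponent*, arXiv:2611.40145.

[18] Suzuki, T., *Moudafi's viscosity approximations with Meir–Keeler contractions*, J. Math. Anal. Appl. **325** (2007), 342–352.

[19] Wittmann, R., *Approximation of fixed points of nonexpansive mappings*, Arch. Math. (Basel) **58** (1992), 486–491.

[20] *FISTA converges only weakly*, preprint, arXiv:2612.10287.

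[21] *Strong convergence without an eventual ball condition: inertial Tikhonov dynamics and a proximal-gradient algorithm*, preprint, arXiv:2612.10930.
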